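\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bl}{\mathbf{bl}}
\newcommand{\sr}{\mathbf{sr}}
\newcommand{\sd}{\mathbf{sd}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Localized sketching with one repeated block:\\ the exact sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study block diagonal sketches that apply the same $M\times N$ matrix to every block of the data. This model contains localized sketching with independent blocks as a special case, and we determine its worst-case sample complexity. For a $d$-dimensional subspace in which no unit combination of the blocks has leverage above $\tau$, a random matrix with $O(\tau\log d/(\epsilon^2\log\tau))$ rows achieves distortion $\epsilon$. No matrix does better in the worst case, even one designed for the data. The leading constant is a staircase. If $d=\tau^{\ell}$ and $\ell$ is not an integer, the best condition number that can be guaranteed is asymptotically that of an $M\times\lfloor\ell\rfloor\tau$ Gaussian matrix. We derive bounds for matrix multiplication and ridge regression. For arbitrary data, we show that a counting condition of Hall type determines the number of rows needed to preserve rank, up to a factor that is asymptotically sharp.
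\end{abstract}

\section{Introduction}

Sketching makes a tall matrix short while preserving the geometry of its column space. The benchmark is a dense Gaussian sketch with $\widetilde M$ rows. On any $d$-dimensional subspace its singular values lie essentially in the interval
\begin{equation}\label{eq:dense}
\Big[\,1-\sqrt{d/\widetilde M},\ 1+\sqrt{d/\widetilde M}\,\Big]
\end{equation}
\cite{DS}. Such a sketch approximates matrix products with $O(\sr/\epsilon^2)$ rows \cite{CNW} and solves ridge regression with $O(\sd_\lambda/\epsilon)$ rows \cite{ACW}. Here $\sr$ is the stable rank and $\sd_\lambda$ is the statistical dimension.

Srinivasa, Davenport and Romberg \cite{SDR} asked whether these rates survive when the data matrix $A$ consists of $J$ blocks $A_j\in\R^{N\times d}$ that must be compressed separately. The aim is to give each block only a $1/J$ share of the rows, far too few to preserve that block, and still preserve $A$. Their analysis covers incoherent data and draws an independent Gaussian matrix for each block.

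Independent draws are often unavailable. An antenna array that forms $M$ beams applies the same weights to every frequency band \cite{beams}, and a fixed set of sensors takes the same measurements at every time step. The sketch is then
\begin{equation}\label{eq:model}
S_RA=\begin{bmatrix}S&&\\&\ddots&\\&&S\end{bmatrix}
\begin{bmatrix}A_1\\ \vdots\\ A_J\end{bmatrix}
=\begin{bmatrix}SA_1\\ \vdots\\ SA_J\end{bmatrix},
\qquad S\in\R^{M\times N},
\end{equation}
with $\widetilde M=JM$ rows in total. We call $S_R=I_J\otimes S$ a \emph{repeated sketch}. It is the more general model, because independent blocks can be simulated by padding the data with zeros (Section~\ref{sec:examples}).

Two bounds are immediate. i) One can embed each block separately, which costs order $d$ rows per block. ii) One can apply a matrix concentration inequality to the $M$ rows of $S$. Even when the column space is spread perfectly evenly over the blocks, this asks for order $(d/J)\log d$ rows per block. Counting dimensions only requires $d/J$. Does repetition really cost a logarithm, and can a carefully designed $S$ avoid it?

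We show that for evenly spread data the cost is $\log d/\log(d/J)$, and that design cannot reduce it in the worst case. If $J=d^{\gamma}$ with $\gamma<1$ fixed, the cost is therefore a constant, and we identify this constant. To guarantee the condition number of \eqref{eq:dense}, a repeated sketch needs asymptotically $k$ times as many rows as a dense one, where $k=\lfloor1/(1-\gamma)\rfloor$:
\[
\begin{array}{c|cccc}
\gamma&(0,\tfrac12)&(\tfrac12,\tfrac23)&(\tfrac23,\tfrac34)&\cdots\\[2pt]\hline
k&1&2&3&\cdots
\end{array}
\]
Gaussian and random sign matrices achieve this for all such data. Conversely, there are evenly spread data on which every repeated sketch with fewer than $(1-o(1))kd$ rows in total loses rank.

\subsection{Related work}

Concentration and restricted isometry bounds for block diagonal matrices, with independent or repeated blocks, were proved in \cite{PYRW,EYRW}. The latter bounds carry several logarithmic factors. Sufficient conditions for a repeated sketch to preserve rank appear in \cite{beams}.

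After reordering its rows, a Gaussian repeated sketch is a stack of $M$ independent copies of an \emph{arbitrary} centered Gaussian matrix. The standard inequalities for this setting lose a factor $\log d$ \cite{Tropp}. The closest earlier results are the intrinsic freeness bounds of Bandeira, Boedihardjo and van Handel \cite{BBvH}. For an orthobasis $U$ with blocks $U_j$, they remove the logarithm when $v^2=\|\sum_jU_jU_j^T\|$ is smaller than our parameter $\tau$ by a polylogarithmic factor. Since $v^2\le J$, they give the first step of the staircase for evenly spread data and $M$ proportional to $d/J$. They do not reach the higher steps. There our extremal examples have $v^2\gtrsim\tau$, and the prediction of free probability is wrong. Haagerup and Thorbj{\o}rnsen \cite{HT} earlier obtained edges of the form \eqref{eq:dense} from row and column variances alone, with large Gaussian matrices in place of scalar random variables.

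Like the Fock space approach to matrix concentration \cite{Fock}, our proof splits multiplication by a random variable into a creation and an annihilation operator. The new ingredient is the bound on the annihilation part in Lemmas~\ref{lm:words} and~\ref{lm:degree}.

Whether a generic $S$ preserves rank is a question about the commutative rank of a space of matrices, while our counting condition describes its noncommutative rank. These ranks differ by a factor of at most two \cite{FR}, which is sharp \cite{DM}. Iterating that fact determines the required number of rows within a factor $O(\log d)$. Theorem~\ref{thm:hall} gives the correct factor, using a form of operator scaling \cite{Gurvits,BCCT}. Tensor constructions related to our examples serve as obstructions in \cite{DM,BBvH}.

\section{Main results}\label{sec:main}

We call $S$ a \emph{Gaussian sketch} if its entries are independent $\mathcal N(0,1/M)$ variables, and a \emph{sign sketch} if they are independent and uniform on $\{\pm1/\sqrt M\}$. Unmarked matrix norms are spectral, and logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive absolute constants. We write $\cond(Z)$ for the ratio of the largest to the smallest value of $\norm{Zx}$ over unit vectors $x$, with $\cond(Z)=\infty$ if $Z$ has a kernel.

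\subsection{Stable rank, block leverage and the Hall ratio}

\textbf{Stable rank and statistical dimension:} As usual, $\sr(W)=\norm W_F^2/\norm W^2$ and $\sd_\lambda=\|A(A^TA+\lambda I)^{-1/2}\|_F^2$.

\textbf{Block leverage:} For a matrix $B$ with blocks $B_1,\dots,B_J$, let $G(B)$ be the $J\times J$ Gram matrix with entries $\tr(B_j^TB_{j'})$. The \emph{block leverage} of $B$ is
\[
\bl(B)=\norm{G(B)}=\max_{\norm u=1}\Big\|\sum_ju_jB_j\Big\|_F^2 .
\]
Combinations of blocks enter because $S_R$ commutes with every linear mixing of the blocks. An orthobasis $U$ with $d$ columns has $d/J\le\bl(U)\le d$. It is \emph{evenly spread} if $\bl(U)=d/J$. We write $\mathcal U(\tau,d)$ for the class of matrices $U$ with at most $d$ orthonormal columns and $\bl(U)\le\tau$. The sizes $N$ and $J$ are unrestricted.

\textbf{Hall ratio:} Let $A$ have full column rank $d$. For a subspace $V\subseteq\R^d$, let $\nu(V)$ be the dimension of the span of the restricted maps $A_1|_V,\dots,A_J|_V$. Put
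\[
\alpha(A)=\max_{V\ne\{0\}}\frac{\dim V}{\nu(V)} .
\]
On $V$, the vector $S_RAx$ is determined by $\nu(V)$ of its blocks. Hence $S_RA$ can have rank $d$ only if $M\ge\alpha(A)$.

For an orthobasis $U$ of the range of $A$ we have $d/J\le\alpha(A)\le\bl(U)$. The lower bound is the case $V=\R^d$. For the upper bound, an orthobasis of $AV$ has a Gram matrix of trace $\dim V$, rank $\nu(V)$ and norm at most $\bl(U)$.

\subsection{Sample complexity bounds for repeated sketching}

\subsubsection*{Repeated sketching of a subspace}

Our main result is the analogue of \eqref{eq:dense}, with $d/\widetilde M$ replaced by $D/M$ for an effective dimension $D$.

\begin{theorem}\label{thm:main}
Let $2\le\tau\le d$, $\ell=\log d/\log\tau$ and $U\in\mathcal U(\tau,d)$. Let $S$ be a Gaussian or sign sketch with $M\ge1$ rows. With probability at least $3/4$,
\begin{equation}\label{eq:main}
\big|\norm{S_RUx}-1\big|\le\frac{\sqrt D}{\sqrt M}\qquad\text{for all unit vectors }x,
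\end{equation}
where one may take
\begin{enumerate}
\item[(a)] $D=C\ell\tau$, or
\item[(b)] $D=(1+\eta)\lfloor(1+\eta)\ell\rfloor\,\tau$ for any $\eta\in(0,1]$, provided $\tau\ge\tau_0(\eta)$.
\end{enumerate}
For a Gaussian sketch and $t\ge0$, \eqref{eq:main} holds with $\sqrt D+t$ in place of $\sqrt D$ with probability at least $1-e^{-t^2/2}$.
\end{theorem}

Both forms are optimal, even if $S$ may be chosen after seeing the data.

\begin{theorem}\label{thm:lower}
(a) Let $2\le\tau\le d$ and $(\tau/d)^{1/8}\le\epsilon\le1/2$. There is $U\in\mathcal U(\tau,d)$ such that every $S\in\R^{M\times N}$ with $\|(S_RU)^TS_RU-I\|\le\epsilon$ has
\[
M\ge c\,\frac{\tau\log d}{\epsilon^2\log\tau}.
\]
(b) Fix $\mu>0$ and a non-integer $\ell>1$. Put $k=\lfloor\ell\rfloor$, $M=\lfloor\mu\tau\rfloor$ and
\[
\kappa_\tau=\sup_{U\in\mathcal U(\tau,\tau^\ell)}\ \inf_{S\in\R^{M\times N}}\cond(S_RU).
\]
If $\mu<k$, then $\kappa_\tau=\infty$ for all large $\tau$. If $\mu>k$, then
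\[
\lim_{\tau\to\infty}\kappa_\tau=\frac{\sqrt\mu+\sqrt k}{\sqrt\mu-\sqrt k}.
\]
\end{theorem}

The hard instances are evenly spread. Substituting $\tau=d/J$ and $J=d^\gamma$ gives the staircase in the introduction.

\subsubsection*{Repeated sketching for matrix multiplication}

The dimension can be replaced by the stable rank.

\begin{theorem}\label{thm:amm}
Let $2\le\tau\le r$ and $D=\tau\log r/\log\tau$. Suppose that each of $W$ and $Y$ has spectral norm at most $1$, squared Frobenius norm at most $r$ and block leverage at most $\tau$. Then a Gaussian or sign sketch satisfies
\[
\E\norm{(S_RW)^T(S_RY)-W^TY}\le C\left(\sqrt{\frac DM}+\frac DM\right).
\]
\end{theorem}

After normalizing $W$ and $Y$, the parameter $r$ bounds their stable ranks. If $\tau=O(r/J)$ and $J\le r^\gamma$ for a fixed $\gamma<1$, then $O(r/\epsilon^2)$ rows in total suffice, as for a dense sketch.

The case $M=1$ refines the noncommutative Khintchine inequality. Let $T_a$ be any matrices with $J$ rows such that $\|\sum_aT_a^TT_a\|\le1$ and $\|\sum_aT_aT_a^T\|\le\tau$, where $\tau\ge2$. The correspondence \eqref{eq:T} below, with $r=\tau J$, gives
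\[
\E\Big\|\sum_a\xi_aT_a\Big\|^2\le C\tau\left(1+\frac{\log J}{\log\tau}\right)
\]
for independent signs or standard Gaussians $\xi_a$. The classical bound lacks the denominator $\log\tau$.

\subsubsection*{Repeated sketching of ridge regression}

Let $\lambda>0$. Let $x_*$ minimize $f(x)=\norm{Ax-b}^2+\lambda\norm x^2$, and let $\hat x$ minimize $\norm{S_R(Ax-b)}^2+\lambda\norm x^2$. The next bound makes no assumption on $b$.

\begin{theorem}\label{thm:ridge}
Suppose that $\bl(A(A^TA+\lambda I)^{-1/2})\le\tau$ and $\sd_\lambda\le r$, where $2\le\tau\le r$. If $S$ is a Gaussian or sign sketch with
\[
M\ge C\tau\left(\frac1\epsilon+\frac{\log r}{\log\tau}\right),
\]
then $f(\hat x)\le(1+\epsilon)f(x_*)$ with probability at least $3/4$.
\end{theorem}

\subsubsection*{Arbitrary data}

The last two results compare with the best sketch for the given matrix and need no incoherence. Let $M_{\min}(A)$ be the least $M$ for which some $S$ preserves the rank of $A$. Almost every $S$ of that size then does so, because some minor of $S_RA$ is a nonzero polynomial in $S$.

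\begin{theorem}\label{thm:hall}
Let $A$ have full column rank $d\ge2$ and Hall ratio $\alpha$. Then
\[
\alpha\le M_{\min}(A)\le D+1,
\]
where $D$ is either of the values in Theorem~\ref{thm:main} at $\tau=\max(\alpha,2)$.
\end{theorem}

Thus counting is asymptotically exact when $\alpha\ge d^{1/2+\delta}$ for a fixed $\delta>0$. It is exact up to a constant when $\alpha\ge d^\delta$. Section~\ref{sec:examples} shows that the upper bound is attained asymptotically on every step of the staircase.

For stable embeddings, let $U$ have $d$ orthonormal columns and let $0<\epsilon\le1$. Let $M_\epsilon(U)$ be the least $M$ for which some $S$ has $\|(S_RU)^TS_RU-I\|\le\epsilon$. Consider the semidefinite program
\begin{equation}\label{eq:sdp}
t_*=\min_{Z\succeq0}\Big\|\big(\tr U_j^TZU_{j'}\big)_{j,j'}\Big\|
\quad\text{subject to}\quad\Big\|\sum_jU_j^TZU_j-I\Big\|\le\epsilon .
\end{equation}

\begin{theorem}\label{thm:sdp}
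We have $M_\epsilon(U)\ge t_*/2$. Conversely, let $Z$ solve \eqref{eq:sdp} and put $t=\max(t_*,2)$. Let $S'$ be a Gaussian or sign sketch with at least $C\epsilon^{-2}t\,(1+\log d/\log t)$ rows. Then $S=S'Z^{1/2}$ satisfies $\|(S_RU)^TS_RU-I\|\le2\epsilon$ with probability at least $3/4$.
\end{theorem}

The rounding is the usual one for semidefinite programs \cite{SYZ}. For fixed $\epsilon$, it uses $O(M_\epsilon(U))$ rows whenever $M_\epsilon(U)$ is at least a fixed power of $d$.

\section{Examples}\label{sec:examples}

\textbf{Independent blocks:} Replace each block $B_j$ by $m_j$ copies of $B_j/\sqrt{m_j}$. Pad all the copies with zero rows so that they occupy disjoint row positions. They then meet disjoint columns of $S$. A Gaussian repeated sketch of the new matrix therefore has the law of the sketch in \cite{SDR}, with $m_jM$ rows for block $j$.

The new Gram matrix is diagonal, with entries $\norm{B_j}_F^2/m_j$. Suppose $\norm B\le1$, $\norm B_F^2\le r$ and $\tau=r/J\ge2$. Taking $m_j=\max(1,\lceil\norm{B_j}_F^2/\tau\rceil)$ gives block leverage at most $\tau$ and $\sum_jm_j\le2J$. When $J\le r^\gamma$ for a fixed $\gamma<1$, Theorem~\ref{thm:amm} thus gives the rate $O(r/\epsilon^2)$ of \cite{SDR} with no incoherence assumption.

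\textbf{Symmetric tensors:} The extremal data force $S$ to embed a subspace whose dimension is about $k$ times the block leverage.

\begin{lemma}\label{lm:sym}
Let $E_1,\dots,E_L$ be $n$-dimensional subspaces of $\R^N$. Let $k\ge1$ and $\theta=(n+k-1)/k$. There is a matrix $U$ with $L\binom{n+k-1}{k}\le L(e\theta)^k$ orthonormal columns such that $G(U)=\theta I$ and the following holds. For every unit vector $v\in\bigcup_iE_i$ there is a unit vector $x$ with $\norm{S_RUx}=\norm{Sv}$ for all $S$.
\end{lemma}

\begin{proof}
First let $L=1$ and $E=E_1$. Identify $\R^J$ with the space $\Sym^{k-1}(E)$ of symmetric tensors. Let $U$ be an orthobasis of
\[
\Sym^k(E)\subseteq\Sym^{k-1}(E)\otimes\R^N.
\]
This space contains $v^{\otimes k}$, which $S_R$ maps to $v^{\otimes(k-1)}\otimes Sv$.

The matrix $G(U)$ is the partial trace, over the last factor, of the projection $P_k$ onto $\Sym^k(E)$. If $\pi_t$ exchanges factors $t$ and $k$ of $E^{\otimes k}$, then
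\[
P_k=\frac1k\Big(I+\sum_{t<k}\pi_t\Big)(P_{k-1}\otimes I).
\]
The partial traces of $I$ and $\pi_t$ are $nI$ and $I$. Hence $G(U)=\theta I$ on $\Sym^{k-1}(E)$. For general $L$, take the direct sum of these matrices on disjoint blocks and disjoint columns.
\end{proof}

For $L=1$ the Hall ratio is $\alpha=\theta$, while $M_{\min}=n=k\alpha-k+1$. Moreover $\log d/\log\alpha\to k$ as $n\to\infty$. This shows that Theorem~\ref{thm:hall} is sharp. Listing the subspaces repeatedly increases $d$ and $J$ in proportion, so the examples fill out each step of the staircase.

\section{Proof sketch}

Up to scaling and the order of rows, $S_RU$ is a stack $X$ of $M$ independent matrices $\sum_a\xi_{ma}T_a$. We let $X$ act on vector-valued polynomials of degree $p=O(\log d)$ in the signs $\xi_{ma}$. Bounds on this space control enough moments to locate the whole spectrum. Full proofs are in the appendix.

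\subsection{Raising the degree}

Multiplication by a sign either inserts a variable into a monomial or deletes one. This splits $X$ as $X_++X_-$. A direct computation shows that $X_+$ multiplies all norms by $\sqrt M$, up to an error $\sqrt p$. So the squared norm of $X_-$ plays the role of the effective dimension $D$.

\subsection{Lowering the degree}

This squared norm is at most $\tau\norm{Q_1+\dots+Q_p}$, whatever the value of $M$. Here $Q_t$ is a positive contraction that couples the $t$-th variable of a monomial to the data space $\R^d$. The triangle inequality gives $\tau p$, which is the usual logarithmic loss.

The gain comes from the fact that all the $Q_t$ share one data space. Each new index in a product of them reduces its squared Frobenius norm by a factor $\tau$, starting from $d$. Products with more than $\log d/\log\tau$ distinct indices are therefore negligible. The sum behaves as if it had only that many terms, and the staircase arises because a number of indices is an integer. The intuition comes from monogamy of entanglement in quantum information.

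\section{Conclusion}

Using one matrix for all blocks multiplies the worst-case sample complexity by $\log d/\log\tau$, and asymptotically by its integer part. Random signs achieve this bound, and knowledge of the data cannot improve it. We have not determined how the optimal condition number passes from one step to the next when $\log d/\log\tau$ tends to an integer. It would also be useful to solve \eqref{eq:sdp} without gathering the blocks in one place.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:amm}}

Throughout this appendix $B$ has $n$ columns and satisfies
\[
\norm B\le1,\qquad\norm B_F^2\le r,\qquad\bl(B)\le\tau,\qquad2\le\tau\le r .
\]
Fix $\eta\in(0,1]$ and put
\[
\ell=\frac{\log r}{\log\tau},\qquad k=\lfloor(1+\eta)\ell\rfloor,\qquad\beta=\tau^{\eta/4}.
\]
Since $\ell\ge1$, we have $k\ge1$ and $\ell/2\le k\le2\ell$.

For $a\le N$, let $T_a$ be the $J\times n$ matrix whose $j$-th row is row $a$ of $B_j$. Then
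\begin{equation}\label{eq:T}
\sum_aT_a^TT_a=B^TB,\qquad\sum_aT_aT_a^T=G(B).
\end{equation}
Write $\sqrt M\,S=(\xi_{ma})$. Let $X$ be the stack of the $M$ matrices $\sum_a\xi_{ma}T_a$. It is a row permutation of $\sqrt M\,S_RB$.

\subsection{Sums of contractions that share one space}

Let $T=[T_1\ \cdots\ T_N]$, viewed as a map from $\R^N\otimes\R^n$ to $\R^J$, and let $Q=T^TT/\tau$. Write $\tr_N$ for the partial trace over $\R^N$. By \eqref{eq:T},
\begin{equation}\label{eq:Q}
0\preceq Q\preceq I,\qquad\tr_NQ=B^TB/\tau\preceq I/\tau,\qquad\tr Q\le r/\tau .
\end{equation}
On $(\R^N)^{\otimes q}\otimes\R^n$, let $Q_t$ act as $Q$ on the $t$-th copy of $\R^N$ together with $\R^n$, and as the identity elsewhere.

\begin{lemma}\label{lm:words}
For $1\le q\le p$,
\[
\norm{Q_1+\dots+Q_q}\le k\,\frac{\log(e\beta)}{\log(1+\beta k/p)} .
\]
\end{lemma}

\begin{proof}
Consider a product of the $Q_t$ in which exactly $j\ge1$ distinct indices occur. It has the form $w\otimes I$, where $w$ acts on those $j$ copies of $\R^N$ and on $\R^n$. We claim that
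\[
\norm w_F^2\le r\tau^{-j}.
\]
We use induction on the length of the product. For a single factor, $\norm Q_F^2\le\tr Q\le r/\tau$. Multiplying on the left by a $Q_t$ whose index has already occurred does not increase the Frobenius norm. If the index $t$ is new, then $Q_t^2\preceq Q_t$ and \eqref{eq:Q} give
\[
\norm{Q_t(I_N\otimes w)}_F^2\le\tr\big(Q_t(I_N\otimes ww^T)\big)
=\tr\big((I\otimes\tr_NQ)\,ww^T\big)\le\norm w_F^2/\tau .
\]
This proves the claim.

Every product has spectral norm at most $1$. If $j>k$, then $j>(1+\eta)\ell$, so $j-\ell\ge\eta j/2$. In that case the claim bounds the spectral norm by $\tau^{(\ell-j)/2}\le\beta^{-j}$.

Let $H=\sum_tQ_t\succeq0$ and $s>0$, and expand $e^{sH}$ into products. The exponential generating function of the words that use exactly $j$ given letters is $(e^s-1)^j$. Hence
\[
e^{s\norm H}=\norm{e^{sH}}\le\sum_{j\le k}\binom qj(e^s-1)^j+\sum_{j>k}\binom qj(e^s-1)^j\beta^{-j}.
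\]
Choose $s$ with $e^s-1=\beta k/p$. Then $\binom qj(e^s-1)^j\le(\beta k)^j/j!$. In either sum the $j$-th term is therefore at most $\beta^kk^j/j!$. This gives $e^{s\norm H}\le(e\beta)^k$.
\end{proof}

\subsection{The action of $X$ on polynomials of low degree}

Let the $\xi_{ma}$ be independent signs. A vector-valued function of the signs has a unique expansion
\[
\psi=\sum_F\psi_F\,\xi^F,\qquad\xi^F=\prod_{i\in F}\xi_i,
\]
over subsets $F$ of $[M]\times[N]$. Its norm is given by $\norm\psi_2^2=\E\norm\psi^2=\sum_F\norm{\psi_F}^2$. Let $\mathcal P_p$ be the space of $\R^n$-valued functions of degree at most $p$.

\begin{lemma}\label{lm:degree}
For each $\Lambda\ge1$ there is a bounded function $\chi:[2,\infty)\to[1,\infty)$, depending only on $\eta$ and $\Lambda$ and tending to $1$ at infinity, with the following property. Put $\rho=\chi(\tau)\sqrt{k\tau}$. If $1\le p\le\Lambda\log r$, then
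\begin{equation}\label{eq:degree}
\Big|\norm{X\psi}_2-\sqrt M\norm{B\psi}_2\Big|\le\rho\norm\psi_2\qquad\text{for all }\psi\in\mathcal P_p .
\end{equation}
\end{lemma}

\begin{proof}
Define $\partial_i\xi^F=\xi^{F\setminus\{i\}}$ if $i\in F$, and $\partial_i\xi^F=0$ otherwise. The following facts are checked on monomials. Multiplication by $\xi_i$ equals $\partial_i+\partial_i^*$. We have $\partial_i\partial_i^*=I-\partial_i^*\partial_i$. Operators with different indices commute. Finally, $\sum_i\norm{\partial_i\psi}_2^2\le p\norm\psi_2^2$ on $\mathcal P_p$.

Thus $X=X_++X_-$, where the $m$-th blocks are
\[
(X_+\psi)_m=\sum_aT_a\partial_{ma}^*\psi,\qquad(X_-\psi)_m=\sum_aT_a\partial_{ma}\psi .
\]

\emph{The operator $X_+$.} The commutation rules and \eqref{eq:T} give
\[
\norm{X_+\psi}_2^2=M\norm{B\psi}_2^2-\sum_{m,a}\norm{T_a\partial_{ma}\psi}_2^2
+\sum_m\sum_{a\ne a'}\langle T_a\partial_{ma'}\psi,\,T_{a'}\partial_{ma}\psi\rangle .
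\]
Apply $|\langle u,v\rangle|\le(\norm u_2^2+\norm v_2^2)/2$ to the last sum. The two correction terms together are then at most
\[
\sum_m\sum_{a,a'}\norm{T_a\partial_{ma'}\psi}_2^2=\sum_{m,a'}\norm{B\partial_{ma'}\psi}_2^2\le p\norm\psi_2^2
\]
in absolute value. Therefore
\begin{equation}\label{eq:plus}
\Big|\norm{X_+\psi}_2-\sqrt M\norm{B\psi}_2\Big|\le\sqrt p\,\norm\psi_2 .
\end{equation}

\emph{The operator $X_-$.} It annihilates constants and sends different degrees to orthogonal spaces. So it suffices to treat $\psi$ homogeneous of degree $q$, with $1\le q\le p$. Define a symmetric array by $\Psi(i_1,\dots,i_q)=\psi_{\{i_1,\dots,i_q\}}$ if the indices are distinct, and by $0$ otherwise. Then $\norm\Psi^2=q!\norm\psi_2^2$, and
\begin{equation}\label{eq:slot}
(q-1)!\,\norm{X_-\psi}_2^2=\sum_{i_2,\dots,i_q}\sum_m\Big\|\sum_aT_a\Psi\big((m,a),i_2,\dots,i_q\big)\Big\|^2 .
\end{equation}
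Write $i_t=(m_t,a_t)$. Fixing $\mathbf m=(m_1,\dots,m_q)$ gives a slice $\Psi_{\mathbf m}\in(\R^N)^{\otimes q}\otimes\R^n$. The right side of \eqref{eq:slot} equals $\tau\sum_{\mathbf m}\langle\Psi_{\mathbf m},Q_1\Psi_{\mathbf m}\rangle$. By the symmetry of $\Psi$, this sum is unchanged when $Q_1$ is replaced by any $Q_t$. Summing over $t$ gives
\[
q!\,\norm{X_-\psi}_2^2=\tau\sum_{\mathbf m}\Big\langle\Psi_{\mathbf m},\sum_tQ_t\Psi_{\mathbf m}\Big\rangle
\le\tau\,\Big\|\sum_tQ_t\Big\|\,q!\,\norm\psi_2^2 .
\]

Now $p\le\Lambda\ell\log\tau\le2\Lambda k\log\tau$. Lemma~\ref{lm:words} and \eqref{eq:plus} therefore prove \eqref{eq:degree} with
\[
\chi(\tau)=\left(\frac{1+\frac\eta4\log\tau}{\log\big(1+\tau^{\eta/4}/(2\Lambda\log\tau)\big)}\right)^{1/2}
+\left(\frac{2\Lambda\log\tau}{\tau}\right)^{1/2}.
\]
This function is continuous on $[2,\infty)$, is at least $1$, and tends to $1$.
\end{proof}

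\subsection{Moment bounds}

Let $p$ be even with $2\le p\le\Lambda\log r$, and let $\rho$ be as in Lemma~\ref{lm:degree}. Let $z$ and $w$ be the midpoint and half-length of the interval
\[
\mathcal I=\big[(\sqrt M-\rho)_+^2,\ (\sqrt M+\rho)^2\big].
\]

\begin{lemma}\label{lm:moment}
For Gaussian and sign sketches,
\begin{equation}\label{eq:mom1}
\E\tr\big[(X^TX-MB^TB)^p\big]\le r\,\big(2\rho\sqrt M+\rho^2\big)^p .
\end{equation}
If $B^TB=I$, then also
\begin{equation}\label{eq:mom2}
\E\tr\big[(X^TX-zI)^p\big]\le r\,w^p .
\end{equation}
\end{lemma}

\begin{proof}
Consider signs first. Let $\Delta$ be either $X^TX-MB^TB$ or $X^TX-zI$. Let $\mathcal K$ be multiplication by $\Delta$ followed by orthogonal projection onto $\mathcal P_p$. This is a symmetric operator on $\mathcal P_p$.

Regard a coordinate vector $e_i$ as a constant function. The function $\Delta^se_i$ has degree at most $2s$, so it equals $\mathcal K^se_i$ for $s\le p/2$. Hence
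\begin{equation}\label{eq:compress}
\E\tr\Delta^p=\sum_{i=1}^n\big\|\mathcal K^{p/2}e_i\big\|_2^2 .
\end{equation}

If $B^TB=I$, then \eqref{eq:degree} says that $\norm{X\psi}_2^2\in\mathcal I$ for every unit $\psi\in\mathcal P_p$. So $\norm{\mathcal K}\le w$ for $\Delta=X^TX-zI$. Since $n=\norm B_F^2\le r$, this gives \eqref{eq:mom2}.

For $\Delta=X^TX-MB^TB$, inequality \eqref{eq:degree} gives $\norm{\mathcal K}\le\omega:=2\rho\sqrt M+\rho^2$. Thus \eqref{eq:compress} is at most $\omega^{p-2}\,\E\norm\Delta_F^2$. Also
\[
\E\norm\Delta_F^2=M\sum_{a<a'}\norm{T_a^TT_{a'}+T_{a'}^TT_a}_F^2
\le2M\tr\big[G(B)^2\big]\le2M\tau r\le r\omega^2,
\]
because $\rho^2\ge\tau$. This proves \eqref{eq:mom1}.

For the Gaussian case, replace each $B_j$ by a single block made of $L$ stacked copies of $B_j/\sqrt L$. This changes neither $B^TB$ nor $G(B)$. A sign sketch of the new matrix is a sketch of $B$ in which each $\xi_{ma}$ is a normalized sum of $L$ signs. As $L\to\infty$, all moments of these sums converge to Gaussian moments. The left sides of \eqref{eq:mom1} and \eqref{eq:mom2} are expectations of fixed polynomials, so both bounds pass to the limit.
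\end{proof}

\subsection{Subspace embedding guarantee}

We prove Theorem~\ref{thm:main}. Take $B=U$ and $r=d$, and put $\zeta=\eta/4$. Let $p$ be the least even integer that is at least $8\zeta^{-2}\log(4d)$. Since $d\ge2$, we may take $\Lambda=27\zeta^{-2}$. Markov's inequality and \eqref{eq:mom2} give
\[
\mathbb P\Big(\norm{X^TX-zI}>(1+\zeta^2/4)\,w\Big)\le d\,e^{-p\zeta^2/8}\le\frac14 .
\]
Outside this event, every eigenvalue of $X^TX$ lies within $\zeta^2w/4$ of $\mathcal I$. We check that its square root lies within $(1+\zeta)\rho$ of $\sqrt M$.

For the upper bound, $w\le2\rho(\sqrt M+\rho)$ implies
\[
(\sqrt M+\rho)^2+\zeta^2w/4\le\big(\sqrt M+(1+\zeta)\rho\big)^2.
\]
The lower bound is trivial unless $\sqrt M>(1+\zeta)\rho$. In that case $w=2\rho\sqrt M$ and $\sqrt M-\rho\ge\zeta\sqrt M/2$, so
\[
(\sqrt M-\rho)^2-\big(\sqrt M-(1+\zeta)\rho\big)^2\ge\zeta\rho(\sqrt M-\rho)\ge\zeta^2w/4 .
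\]

Thus \eqref{eq:main} holds with $D=(1+\eta/4)^2\chi(\tau)^2k\tau$. Part (a) follows by taking $\eta=1$, since $\chi$ is bounded and $k\le2\ell$. Part (b) follows because $\chi(\tau)\to1$ and $(1+\eta/4)^2<1+\eta$.

Finally, $\max_{\norm x=1}|\norm{Xx}-\sqrt M|$ is a $1$-Lipschitz function of $(\xi_{ma})$ with median at most $\sqrt D$. A $1$-Lipschitz function of standard Gaussians exceeds its median by more than $t$ with probability at most $e^{-t^2/2}$. This gives the tail bound. \qed

\subsection{Approximate matrix product guarantee}

We prove Theorem~\ref{thm:amm}. Let $B=[W\ Y]/\sqrt2$. Then $\norm B\le1$, $\norm B_F^2\le r$ and $G(B)=(G(W)+G(Y))/2$, so $\bl(B)\le\tau$. Take $\eta=1$ and $\Lambda=4$, and let $p$ be the least even integer that is at least $\log r$. Then $\rho^2\le CD$, and \eqref{eq:mom1} gives
\[
\E\norm{(S_RB)^TS_RB-B^TB}\le e\,\big(2\rho\sqrt M+\rho^2\big)/M .
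\]
The error in $W^TY$ is twice an off-diagonal block of this matrix. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The order of the lower bound}

Put $\ell=\log d/\log\tau$ and
\[
k=\max(1,\lfloor\ell/6\rfloor),\qquad m=\Big\lfloor\frac{k(\tau-1)+1}{2}\Big\rfloor,\qquad q=\lceil\epsilon^{-2}\rceil .
\]
Then $k\ge\ell/12$ and $m\ge k\tau/8$. Split the coordinates of $\R^N$, where $N=qm$, into $q$ groups of size $m$. Apply Lemma~\ref{lm:sym} with $n=2m$ to the subspaces spanned by pairs of groups. Here $\theta\le\tau$ and $L=\binom q2\le\epsilon^{-4}\le\sqrt{d/\tau}$.

If $k=1$, then $U$ has at most $L\tau\le d$ columns. Otherwise it has at most $L(e\tau)^k\le\sqrt d\,\tau^{3k}\le d$ columns. Hence $U\in\mathcal U(\tau,d)$.

Suppose $\|(S_RU)^TS_RU-I\|\le\epsilon$, and let $Z=S^TS$. By Lemma~\ref{lm:sym}, the restriction of $Z-I$ to any pair of groups has norm at most $\epsilon$. The same is then true of each of its $m\times m$ blocks. Therefore
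\[
\tr Z\ge qm/2,\qquad\norm Z_F^2\le qm(1+\epsilon)^2+q(q-1)m\epsilon^2\le\tfrac{13}4\,qm .
\]
As in Welch's bound, $M\ge\operatorname{rank}Z\ge(\tr Z)^2/\norm Z_F^2\ge qm/13$. This proves part (a). \qed

\subsection{The exact constant}

A bounded number of subspaces suffices to remove any advantage of design. The net argument below follows the pattern of \cite{LN}.

\begin{lemma}\label{lm:few}
Fix $y\in(0,1)$ and $1\le K<(1+\sqrt y)/(1-\sqrt y)$. Let $n,M\to\infty$ with $n/M\to y$. There is a constant $L$ such that, for all large $n$, some $\R^N$ contains $L$ subspaces of dimension $n$ with the following property. No $S\in\R^{M\times N}$ and $a>0$ satisfy
\begin{equation}\label{eq:good}
a\norm v\le\norm{Sv}\le Ka\norm v\qquad\text{for all $v$ in their union.}
\end{equation}
\end{lemma}

\begin{proof}
In this proof constants may depend on $y$ and $K$. Choose $\zeta\in(0,1/3)$ with
\begin{equation}\label{eq:zeta}
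\frac{1+\sqrt y-3\zeta}{1-\sqrt y+3\zeta}>K\,\frac{1+\zeta}{1-\zeta}.
\end{equation}
Let $N=un$ with $u=\lceil4/\zeta^2\rceil$. Let $F$ be an $N\times n$ matrix with independent $\mathcal N(0,1/N)$ entries. With probability tending to one, its singular values lie in $[1-\zeta,1+\zeta]$ \cite{DS}. Our subspaces are spanned by $u$ disjoint groups of $n$ coordinates, and by the columns of independent copies $F_1,\dots,F_{L'}$ of $F$.

Suppose $S$ satisfies \eqref{eq:good}, and rescale it so that $\norm S_F^2=N$. The coordinate subspaces give $a\le1$ and $\norm S\le K\sqrt u$. It therefore suffices to rule out the set
\[
\mathcal S=\big\{S:\norm S_F^2=N,\ \norm S\le K\sqrt u\big\}.
\]

Let $h=\lceil\delta n\rceil$ for a small constant $\delta>0$. For an $M\times n$ matrix $Z$, let $f_+(Z)$ and $f_-(Z)$ be the root mean squares of its $h$ largest and its $h$ smallest singular values. By Mirsky's inequality, both are $h^{-1/2}$-Lipschitz in the Frobenius norm. By Ky Fan's principle, $f_+^2$ is a convex function of $Z^TZ$ and $f_-^2$ is a concave one.

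Fix $S\in\mathcal S$. The matrix $(SF)^TSF$ has the law of $\sum_{i\le M}\lambda_ig_ig_i^T$. Here the $g_i$ are independent standard Gaussian vectors, and the $\lambda_i$ are the eigenvalues of $SS^T/N$, which sum to $1$. Averaging over permutations of the $\lambda_i$ shows that $\E f_+(SF)^2$ is smallest, and $\E f_-(SF)^2$ is largest, when all $\lambda_i=1/M$.

In that case the Marchenko--Pastur theorem \cite{MP} applies. The empirical distribution of singular values converges in probability to a law whose support is $[1-\sqrt y,1+\sqrt y]$. Also $f_-(Z)^2\le\norm Z_F^2/n$, which is uniformly integrable. So for small enough $\delta$, all large $n$ and all $S\in\mathcal S$,
\[
\E f_+(SF)^2\ge(1+\sqrt y-\zeta)^2,\qquad\E f_-(SF)^2\le(1-\sqrt y+\zeta)^2 .
\]

As functions of the standard Gaussian matrix $\sqrt NF$, both $f_\pm(SF)$ are Lipschitz with constant $K\sqrt{u/(hN)}=O(1/n)$. Their variances are thus $O(n^{-2})$. By Gaussian concentration,
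\begin{equation}\label{eq:both}
f_+(SF)\ge1+\sqrt y-2\zeta\qquad\text{and}\qquad f_-(SF)\le1-\sqrt y+2\zeta
\end{equation}
with probability at least $1-e^{-cn^2}$.

By a volume bound, $\mathcal S$ contains a net of Frobenius radius $\zeta\sqrt h/2$ with at most
\[
\big(1+4\zeta^{-1}\sqrt{N/h}\big)^{MN}\le e^{Cn^2}
\]
points. Take $L'>C/c$. With probability tending to one, every net point satisfies \eqref{eq:both} for some $F_i$, and all the $F_i$ have singular values in $[1-\zeta,1+\zeta]$. Fix such an outcome.

Passing from a net point to a nearby $S$ changes $f_\pm(SF_i)$ by at most $\zeta$. So for every $S\in\mathcal S$ there is an $i$ for which $\cond(SF_i)$ is at least the left side of \eqref{eq:zeta}. But \eqref{eq:good} would bound it by the right side.
\end{proof}

We now prove part (b). Put $n=\lfloor k(\tau-1)\rfloor$, so that $\theta\le\tau$ and $n/M\to k/\mu$. For fixed $L$, the matrix in Lemma~\ref{lm:sym} has at most $L(e\tau)^k$ columns. Since $\ell>k$, it belongs to $\mathcal U(\tau,\tau^\ell)$ for large $\tau$.

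If $\mu<k$, take $L=1$. Eventually $M<n$, so every $S$ annihilates a nonzero vector of $E_1$. Hence $\kappa_\tau=\infty$.

If $\mu>k$, use the subspaces of Lemma~\ref{lm:few} with $y=k/\mu$. By Lemma~\ref{lm:sym}, $\cond(S_RU)\le K$ would imply \eqref{eq:good}. Hence $\liminf\kappa_\tau\ge(1+\sqrt y)/(1-\sqrt y)$. For the matching upper bound, apply Theorem~\ref{thm:main}(b) with $\eta$ so small that $\lfloor(1+\eta)\ell\rfloor=k$, and then let $\eta\to0$. \qed

\section{Proof of Theorems~\ref{thm:ridge}, \ref{thm:hall} and~\ref{thm:sdp}}

\subsection{Ridge regression}

Put $\Sigma=A^TA+\lambda I$, $B=A\Sigma^{-1/2}$ and $\Delta=(S_RB)^TS_RB-B^TB$. By Theorem~\ref{thm:amm} and Markov's inequality, $\norm\Delta\le1/2$ with probability at least $7/8$.

Let $z=b-Ax_*$, so that $A^Tz=\lambda x_*$. The normal equations for $\hat x$ give
\[
(I+\Delta)\,\Sigma^{1/2}(\hat x-x_*)=u,\qquad\text{where }u=B^T(S_R^TS_R-I)z .
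\]
When $\norm\Delta\le1/2$, it follows that $f(\hat x)-f(x_*)=\|\Sigma^{1/2}(\hat x-x_*)\|^2\le4\norm u^2$.

Let $K_i=\sum_jB_je_iz_j^T$, where $z_j$ is the $j$-th block of $z$. The coordinate $u_i$ is an average of $M$ independent copies of $\xi^TK_i\xi-\tr K_i$. For signs and for Gaussians, this variable has variance at most $2\norm{K_i}_F^2$. Hence
\[
\E\norm u^2\le\frac2M\sum_{j,j'}G(B)_{jj'}\langle z_j,z_{j'}\rangle\le\frac{2\tau}M\norm z^2\le\frac{2\tau}Mf(x_*).
\]
If $M\ge64\tau/\epsilon$, then $4\norm u^2\le\epsilon f(x_*)$ with probability at least $7/8$. \qed

\subsection{Preserving rank}

Mixing the blocks can reduce the block leverage to the Hall ratio. This is a form of operator scaling \cite{Gurvits}. We include a proof, which follows the compactness argument of \cite{BCCT}.

\begin{lemma}\label{lm:scale}
Let $A$ have full column rank $d$ and Hall ratio $\alpha$. For every $\alpha'>\alpha$ there is an invertible $J\times J$ matrix $R$ such that an orthobasis for the range of $(R\otimes I_N)A$ has block leverage at most $\alpha'$.
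\end{lemma}

\begin{proof}
For $0\prec Y\preceq I_J$, put $\Phi(Y)=A^T(Y\otimes I_N)A$. We first show that, for some $c_A>0$,
\begin{equation}\label{eq:coercive}
\det\Phi(Y)\ge c_A(\det Y)^\alpha .
\end{equation}
Write $Y=O^T\operatorname{diag}(\lambda)O$ with $O$ orthogonal and $1\ge\lambda_1\ge\dots\ge\lambda_J>0$. The matrix $A'=(O\otimes I_N)A$ has the same Hall ratio as $A$. Call a set of $d$ row positions \emph{admissible} if, for every $i$, at most $\alpha i$ of them lie in the last $i$ blocks.

The common kernel $V$ of the first $J-i$ blocks of $A'$ has $\nu(V)\le i$, so $\dim V\le\alpha i$. Selecting independent rows greedily from the top leaves exactly $\dim V$ rows to be chosen from the last $i$ blocks. The greedy set is therefore admissible and has a nonzero minor. The largest squared admissible minor is thus a positive continuous function of $O$. Let $c_A>0$ be its minimum over the orthogonal group.

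Suppose the maximizing set has $n_j$ rows in block $j$. The Cauchy--Binet formula gives $\det\Phi(Y)\ge c_A\prod_j\lambda_j^{n_j}$. The numbers $-\log\lambda_j$ are nonnegative and nondecreasing. Admissibility and summation by parts therefore give $\prod_j\lambda_j^{n_j}\ge\prod_j\lambda_j^\alpha$. This proves \eqref{eq:coercive}.

By \eqref{eq:coercive}, the function $\log\det\Phi(Y)-\alpha'\log\det Y$ tends to infinity as $\det Y\to0$. So it attains its minimum at some $0\prec Y\preceq I$. Let $R=Y^{1/2}$ and $U=(R\otimes I_N)A\,\Phi(Y)^{-1/2}$, which has orthonormal columns. For a unit vector $u$, the path $R(I-suu^T)R$ with $0\le s<1$ stays in the domain. The derivative of the function at $s=0$ is $\alpha'-\|\sum_ju_jU_j\|_F^2$, and it must be nonnegative.
\end{proof}

The lower bound in Theorem~\ref{thm:hall} was shown in Section~\ref{sec:main}. For the upper bound, note that
\[
S_R(R\otimes I_N)A=(R\otimes I_M)S_RA,
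\]
so invertible mixing does not change the rank of the sketch.

Let $\tau\in[2,d]$ with $\tau>\alpha$ or $\tau=d$. After mixing, we may assume that an orthobasis has block leverage at most $\tau$. This follows from Lemma~\ref{lm:scale} when $\tau>\alpha$, and it is automatic when $\tau=d$. If $M>D$, Theorem~\ref{thm:main} shows that the sketch has rank $d$ with positive probability. So $M_{\min}(A)\le D+1$ for this $\tau$.

If $\alpha<2$ or $\alpha=d$, we are done. Otherwise let $\tau$ decrease to $\alpha$. The value of $D$ in (a) is continuous in $\tau$, and the integer part in (b) is nonincreasing in $\tau$. The bound therefore holds at $\tau=\alpha$. \qed

\subsection{Designing the sketch}

The minimum in \eqref{eq:sdp} is attained. Indeed, $Z=I$ is feasible, and we may restrict $Z$ to the sum of the ranges of the $U_j$, where the constraint bounds it.

Suppose $S$ has $M$ rows and $\|(S_RU)^TS_RU-I\|\le\epsilon$. Then $Z=S^TS$ is feasible. For a unit vector $u$, the matrix $\sum_ju_jSU_j$ has $M$ rows and spectral norm at most $\norm{S_RU}\le\sqrt2$. Its squared Frobenius norm is therefore at most $2M$. This shows that $t_*\le2M$.

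Conversely, let $Z$ be optimal and put $B=(I_J\otimes Z^{1/2})U/\sqrt2$. Then $\norm B\le1$, $\norm B_F^2\le d$ and $\bl(B)\le t$. Apply Theorem~\ref{thm:amm} with $W=Y=B$, $\tau=t$ and $r=\max(d,t)$. By Markov's inequality, with probability at least $3/4$,
\[
\Big\|(S_RU)^TS_RU-\sum_jU_j^TZU_j\Big\|\le\epsilon .
\]
The constraint in \eqref{eq:sdp} completes the proof. \qed

\end{document}
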